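# Branch-free single-rounding algorithms for multicomponent floating-point arithmetic, and the bitwise symmetries of TwoSum networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-free multicomponent arithmetic is built from networks of error-free transformations. Kouya recently gave fused multiply-add (FMA) networks of this kind that are bitwise commutative. Unlike a hardware FMA, they do not round only once: the exact value of $xy+c$ does not determine their output. We study how far this can be remedied in binary round-to-nearest-even arithmetic with precision $p\ge2$, unit roundoff $u=2^{-p}$, and unbounded exponents.

First, a permutation group can leave the leading word of a TwoSum summation network unchanged on all inputs if and only if its order is a power of two.

Second, this restriction disappears when intermediate values may be reused. We give a straight-line program of fewer than $13n^2$ additions and subtractions, the same for every $p$, that maps any $n$ floating-point numbers to a non-overlapping expansion depending only on their exact sum. Together with error-free products, it yields a branch-free $K$-word FMA with a single monotone rounding and relative error at most $2^{1-K}u^K/(1-u/2)$.

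The underlying rounding is not round-to-nearest, which such programs are known to be unable to compute. Its breakpoints are displaced by about $u/4$ ulp, the least displacement compatible with an exact, strongly non-overlapping output.

## 1 Introduction

Multicomponent arithmetic stores a number as an unevaluated sum of $K$ floating-point words. The common cases $K=2,3,4$ are called double-word (DW), triple-word (TW), and quad-word (QW). Classical normalization procedures for these formats test their operands, which is costly on SIMD units and GPUs.

Zhang and Aiken [2, 3] replaced such procedures by fixed networks of TwoSum gates. Kouya [1] extended this approach to the FMA $z\leftarrow xy+c$, and also gave a slower "Exact FMA" as an accuracy reference. Both versions are made bitwise commutative in $x$ and $y$ by combining transposed partial products before anything else is done with them.

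As [1] points out, these operations are not fused in the IEEE 754 sense of a single rounding. For example, take $y=(1,0)$ and either

$$x=(1,\;u),\ \ c=(u^2,\;0)\qquad\text{or}\qquad x=(1+2u,\;-u+u^2),\ \ c=(0,\;0).\tag{1}$$

In both cases $xy+c=1+u+u^2$. The DW algorithm of [1] returns $(1,u)$ in the first case and $(1+2u,-u+u^2)$ in the second.

An operation that applies one fixed rounding to its exact result inherits every symmetry of that result, and commutativity is only the simplest one. This raises two questions. Which symmetries can a TwoSum network have? Can branch-free additions deliver a single rounding at all? The known evidence on the second question is negative: Kornerup, Lefèvre, Louvet, and Muller [4] proved that, with unbounded exponents, no fixed sequence of additions and subtractions returns the sum of three numbers rounded to nearest.

We answer both questions. The symmetries of TwoSum summation networks are exactly those obtainable by iterating the pairing used in [1], so no number of normalization passes gives even cyclic symmetry in three arbitrary operands. Nevertheless, additions and subtractions suffice for a single rounding, for any number of operands and words. The rounding must differ very slightly from round-to-nearest. In binary64, its error on one word is below $(0.5+3\cdot10^{-17})$ ulp.

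Section 2 gives the algorithms and theorems, Section 3 compares them with earlier work, and Section 4 concludes. The proofs are in Appendices A–C.

## 2 Branch-free single-rounding algorithms for $K$-word arithmetic

Let $p\ge2$, $u=2^{-p}$, and
$$\mathbb F=\{m2^e:\ m,e\in\mathbb Z,\ |m|<2^p\}.$$
Elements of $\mathbb F$ are called floats, and $\mathbb D$ is the set of dyadic rationals. We write RN for rounding to nearest with ties to even, and $\oplus,\ominus$ for addition and subtraction rounded by RN. The two signed zeros are identified.

An **addition program** is a straight-line program that uses only $\oplus$ and $\ominus$. It has no tests, constants, or bit operations. Its **depth** is the length of its longest dependency chain. IEEE addition with gradual underflow agrees with $\oplus$, so our addition programs remain correct in IEEE binary formats whenever they do not overflow.

We use three standard error-free transformations [5, 6, 11].

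| Operation | Result | Condition | Flops |
|---|---|---|---|
| TwoSum$(a,b)$ | $s=a\oplus b$ and $a+b-s$ | none | 6 |
| FastTwoSum$(a,b)$ | the same pair | $a=0$ or $\lvert a\rvert\ge\lvert b\rvert$ | 3 |
| TwoProd$(a,b)$ | $P=\mathrm{RN}(ab)$ and $ab-P$ | hardware FMA; in IEEE formats, no underflow or overflow | 2 |

A list of floats is **strongly non-overlapping** if $z_i\oplus z_{i+1}=z_i$ for all $i$. This implies $|z_{i+1}|\le u|z_i|$. Such a list is not determined by its sum, as $(1,u,u^2)$ and $(1+2u,-u+u^2,0)$ show.

### 2.1 The rounding and the canonical expansion

A **gap** is the closed interval between two consecutive floats. Its length $g$ is a power of two, and both endpoints are multiples of $g$. Exactly one endpoint is a multiple of $2g$. We call it **even** and the other **odd**; this is the usual parity of the significand. A gap is **outer** if its endpoint nearer to zero is $\pm2^k$.

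Put
$$\theta=\frac1{2-u}=\frac12+\frac u4+\frac{u^2}8+\cdots .$$
We use four roundings $\mathbb D\to\mathbb F$. Each fixes the floats. Each sends an interior point of a gap to the odd endpoint exactly when its distance from the even endpoint exceeds $\tau g$, and to the even endpoint otherwise.

| Rounding | $\tau$ in an outer gap | $\tau$ in any other gap |
|---|---|---|
| $\mathrm{RN}$ | $1/2$ | $1/2$ |
| $\mathrm{RN}^*$ | $1/4$ | $1/2$ |
| $\mathrm R$ | $\theta$ | $\theta$ |
| $\mathrm R^*$ | $\theta/2$ | $\theta$ |

Our algorithms deliver R. The starred roundings are auxiliary. Since $\theta\notin\mathbb D$, no sum of floats lies on a breakpoint of R.

The **canonical expansion** of $S\in\mathbb D$ and its **$K$-word rounding** are
$$z_i=\mathrm R(S-z_0-\dots-z_{i-1})\quad(i\ge0),\qquad \mathrm R_K(S)=z_0+\dots+z_{K-1}.$$
Every word depends on $S$ alone.

### 2.2 Canonical summation (proposed)

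Algorithm 1 computes $\mathrm{RN}^*(a+b)$. It uses the words $s$ and $d$ more than once, which a network of TwoSum gates cannot do.

```
Algorithm 1  StarAdd(a, b)           [a = 0 or |a| ≥ |b|; 7 flops]
  (s, t) ← FastTwoSum(a, b)
  d ← s ⊖ (s ⊖ t)
  return s ⊕ (d ⊕ d)
```

Algorithm 2 places a dominant word $c$ on top of a canonical expansion. Its first loop condenses each tail into one word, and its second loop makes the rounding decisions. Empty loops are skipped.

```
Algorithm 2  Insert(c; y[0..k−1])
  w[k−1] ← y[k−1]
  for i = k−2 down to 1:  w[i] ← StarAdd(y[i], w[i+1])
  for i = 0 to k−2:
      (s, t) ← FastTwoSum(c, y[i])
      z[i] ← s ⊕ StarAdd(t, w[i+1])
      c ← (s ⊖ z[i]) ⊕ t
  (z[k−1], z[k]) ← FastTwoSum(c, y[k−1])
  return z[0..k]
```

Let Sweep$(l,m)$ denote the usual distillation sweep [11]: for $i=m-1,\dots,l$, set $(v_i,v_{i+1})\leftarrow\mathrm{TwoSum}(v_i,v_{i+1})$.

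```
Algorithm 3  Canon(v[0..n−1])
  for m = 1 to n−1:  Sweep(0, m)
  z ← (v[n−1])
  for j = n−2 down to 0:  z ← Insert(v[j]; z)
  return z
```

A shorter program suffices when only the leading word is wanted.

```
Algorithm 4  Lead(v[0..n−1])
  for m = 1 to n−1:  Sweep(0, m)
  for l = 0 to n−2:  Sweep(l, n−1), with FastTwoSum gates
  w ← v[n−1]
  for i = n−2 down to 1:  w ← StarAdd(v[i], w)
  return v[0] ⊕ w
```

**Theorem 1 (single rounding by additions).** Let $n\ge2$ and $p\ge2$. Let $v_0,\dots,v_{n-1}$ be arbitrary floats with exact sum $S$.

(a) Canon returns the first $n$ words of the canonical expansion of $S$, and these words sum to $S$ exactly. It uses $13n^2-37n+31$ flops.

(b) Lead returns $\mathrm R(S)$. It uses $\frac92n(n-1)+7n-13$ flops and has depth $O(n)$.

Both are addition programs that do not depend on $p$.

In particular, their outputs are bitwise independent of the order of the inputs, and of the way in which $S$ is split into floats.

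### 2.3 The single-rounding FMA: algorithm and error bound

**Theorem 2 (properties of the canonical expansion).** Let $S\in\mathbb D$ have canonical expansion $(z_i)$, and let $K\ge1$.

(a) **Non-overlap.** The expansion is strongly non-overlapping. If $S$ is a sum of two floats, then $z_0=\mathrm{RN}(S)$.

(b) **Rounding laws.** The map $\mathrm R_K$ is odd and nondecreasing, and it fixes every sum of $K$ floats. No sum of $K$ floats lies strictly between $S$ and $\mathrm R_K(S)$. On canonical expansions truncated to $K$ words, lexicographic order agrees with numerical order.

(c) **Error bound.**
$$|S-\mathrm R_K(S)|\le\frac{2^{1-K}u^K}{1-u/2}\,|S| .$$

(d) **Optimality.** If $(x_i)$ is any finite strongly non-overlapping list with sum $S$, then $x_0=z_0$ or $|S-z_0|<|S-x_0|$.

Part (d) explains the constant $\theta$. The float $\mathrm R(S)$ is the most accurate leading word that a strongly non-overlapping expansion of $S$ can have, whatever algorithm produces it.

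**Corollary 3 (single-rounding FMA).** For every $K\ge1$ there is a branch-free program, independent of $p$, that maps any $x,y,c\in\mathbb F^K$ to the first $K$ canonical words of the exact value $xy+c$. It uses $K^2$ TwoProd operations and $O(K^4)$ additions and subtractions.

*Proof.* Apply TwoProd to all pairs $(x_i,y_j)$. Pass the $2K^2$ results and the $K$ words of $c$ to Canon, and keep the first $K$ outputs. ∎

Theorem 2 applies to this FMA however deep the cancellation is. The same construction rounds $K$-word sums, products, and whole dot products once.

### 2.4 Bitwise symmetries of TwoSum networks

A **TwoSum network** has $n$ input wires, possibly further wires initialized to zero, and a fixed sequence of gates
$$(v_i,v_j)\leftarrow\mathrm{TwoSum}(v_i,v_j),\qquad i\ne j.$$
Some wires are returned, and one of them is the leading output. A plain addition is a gate whose error wire is discarded, and a valid FastTwoSum acts as a TwoSum.

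We call the network a **summation network** if, whenever exactly one input is nonzero, the leading output equals that input. No other accuracy is assumed.

**Theorem 4 (classification of symmetries).** Fix $p\ge2$.

(a) The permutations of the inputs that leave the leading output of a summation network unchanged on all of $\mathbb F^n$ form a group whose order is a power of two.

(b) Conversely, let $\Gamma$ be a group of permutations of $n$ inputs whose order is a power of two. Then there is a summation network, independent of $p$, whose $n$ outputs are all $\Gamma$-invariant and have the same exact sum as the inputs. Its leading output is a faithful rounding of that sum.

(c) Let $K\ge2$. Suppose a $K$-word FMA feeds words of $c$ and of the pairs TwoProd$(x_i,y_j)$, each at most once, into a TwoSum network. On the two inputs (1), padded with zeros, its outputs either differ or are both zero.

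Here a *faithful* rounding of $S$ is $S$ itself if $S\in\mathbb F$, and otherwise an endpoint of the gap containing $S$.

The exchange $x\leftrightarrow y$ has order two, which is why [1] could enforce it. By (c), adding sweeps to the Exact FMA never makes its output a function of $xy+c$.

### 2.5 Limits of addition programs

**Theorem 5.** Fix $p\ge2$.

(a) An addition program with $L$ operations and $n\ge3$ inputs has, on some input, an error of at least $\frac12+2^{-L-2}u$ ulps of the exact sum.

(b) Suppose an addition program with $n\ge2$ inputs returns $f(S)$, where $S$ is the exact sum and $f$ is a function that fixes every float. Then its depth is at least $((n-1)p-1)/(p+2)$. If one program has this property for infinitely many $p$, its depth is at least $n-1$.

Thus, among precision-independent addition programs that round once, Lead is optimal up to constant factors in two respects: its depth, and, for each fixed $n\ge3$, the excess of its error over half an ulp.

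### 2.6 Theoretical operation counts

| Operation | DW | TW | QW | Output determined by the exact result |
|---|---|---|---|---|
| FMA of [1] | 17 | 72 | 176 | no |
| Exact FMA of [1] | 194 | 552 | 1178 | no |
| Addition by Canon ($n=2K$) | 91 | 277 | 567 | yes |
| FMA of Corollary 3 ($n=2K^2+K$) | 969 | 5005 | 15579 | yes |

The new FMA needs about 5 to 13 times as many operations as the Exact FMA, so it is not a substitute for the fast kernels. Our counts make no use of the non-overlap of the operands and are not claimed to be minimal. We report no timings.

## 3 Related work

### 3.1 Zhang–Aiken and Kouya: branch-free networks

TwoSum networks are the floating-point accumulation networks of [2]. Pairing transposed products to obtain commutativity is used in [3] and [1], and Theorem 4(b) iterates that device. The accuracy and non-overlap guarantees in these works leave several outputs possible for one exact result. Theorem 4 shows that this is inherent in the network model.

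### 3.2 Kornerup–Lefèvre–Louvet–Muller: correctly rounded sums

The impossibility theorem of [4] rests on the fact that a sufficiently small input cannot influence the large values of a fixed addition program. Theorem 5(a) is a quantitative form of their argument. Theorem 1 escapes it because the breakpoints of R are not sums of floats, so a vanishingly small term never has to break a tie.

### 3.3 Boldo–Melquiond and Graillat et al.: emulating a single rounding

Boldo and Melquiond [8] round low-order terms to odd so that a later rounding to nearest is correct. We owe to them the idea of an auxiliary rounding that makes double rounding harmless. Rounding to odd, however, is not available to an addition program. Our pair $\mathrm{RN}^*,\mathrm R^*$ takes its place.

Graillat and Muller [9] obtain correctly rounded three-term sums using multiplications and comparisons. Graillat, Muller, and Ogita [10] treat the sum of two DW numbers and $ab+cd$. These methods return RN itself as one word, and necessarily lie outside the model of addition programs.

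### 3.4 Priest, Shewchuk, and later work: expansions and reproducible sums

The first loop of Canon is Shewchuk's Grow-Expansion [7] applied repeatedly, and Lemma A.4(a) is his result, reproved here. Renormalization by a bottom-up and a top-down pass goes back to Priest [12]. Recent treatments obtain ulp-non-overlap with a branching pass [13], or assess a branch-free pass experimentally [14]. Non-overlap alone does not give uniqueness.

Order-independent summation is usually obtained by pre-rounding against the largest operand [15] or by a long integer accumulator [16]. These methods are much faster for long sums, but they compare operands or inspect exponents.

## 4 Conclusions and future work

The bitwise symmetries available to TwoSum summation networks are exactly the groups of order a power of two. General addition programs can do much more. With $O(n^2)$ operations, independently of the precision, they compute a canonical expansion of any sum of $n$ floats. This gives branch-free $K$-word addition, multiplication, and FMA with one monotone rounding.

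Several problems remain:

- reducing the operation counts for DW, TW, and QW;
- treating division and square root;
- deciding whether addition programs can achieve order independence alone, without a single rounding, in sublinear depth.

## Appendix A. Proof of Theorem 1

### A.1 Setting and notation

A power of two means $2^k$ with $k\in\mathbb Z$. Put $\eta=u\theta$. Then
$$2\theta=1+\eta,\qquad 2(1-\theta)=1-\eta,\qquad \eta=(1+\eta)\frac u2,\qquad \frac12<\theta\le\frac47 .$$

All four roundings are nondecreasing and odd, and they preserve signs. Moreover, $\mathrm R(y)$ lies between $0$ and $\mathrm R^*(y)$.

The gaps below and above a power of two $\lambda$ have lengths $u\lambda$ and $2u\lambda$. Hence
$$\mathrm R^*(y)>\lambda\iff y>(1+\eta)\lambda,\qquad \mathrm R^*(y)<\lambda\iff y<(1-\eta)\lambda,\tag{2}$$
$$\mathrm{RN}^*(y)>\lambda\iff y>(1+\tfrac u2)\lambda,\qquad \mathrm{RN}^*(y)<\lambda\iff y<(1-\tfrac u2)\lambda.\tag{3}$$
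This symmetry about $\lambda$ is the purpose of the starred roundings.

We use three further notions.

- A float $a$ **fits** $x\in\mathbb D$ if it is a faithful rounding of $x$ and, when $a$ is the odd endpoint of a gap of length $g$ containing $x$, also $|x-a|\le g/2$. Both $\mathrm{RN}(x)$ and $\mathrm R(x)$ fit $x$.
- Let $\mathrm{lsb}(a)$ be the largest power of two of which $a$ is an integer multiple, with $\mathrm{lsb}(0)=\infty$. We write $a\succ y$ if $|y|<\mathrm{lsb}(a)/2$.
- A list of floats is **separated** if $v_i\succ v_j$ whenever $i<j$. Zeros may occur anywhere in it.

The output $(s,t)$ of TwoSum$(a,b)$ has three elementary properties.

- **(T1)** If $a$ and $b$ are multiples of a power of two, so are $s$ and $t$.
- **(T2)** $|t|\le\min(|a|,|b|)$, because $s$ is at least as close to $a+b$ as the floats $a$ and $b$ are.
- **(T3)** $s\succ t$. Indeed, suppose $t\ne0$ and let $g$ be the length of the gap containing $a+b$. If $s$ is odd, then $|t|<g/2$ and $\mathrm{lsb}(s)=g$. If $s$ is even, then $|t|\le g/2$ and $\mathrm{lsb}(s)\ge2g$.

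### A.2 Double-rounding identities

**Lemma A.1.** If $a,b\in\mathbb F$, and $a=0$ or $|a|\ge|b|$, then StarAdd$(a,b)=\mathrm{RN}^*(a+b)$.

*Proof.* We have $s+t=a+b$ and $s=\mathrm{RN}(s+t)$. The case $s=0$ is trivial, so by symmetry let $s>0$.

Suppose $s$ is not a power of two. The set of numbers that RN sends to $s$ is then symmetric about $s$. Thus $s\ominus t=s$, $d=0$, and the result is $s$. This is correct, because $\mathrm{RN}^*$ differs from RN only at points that RN sends to $\pm2^k$.

Suppose $s$ is a power of two. Then $-us/2\le t\le us$. If $t\le us/2$, again $d=0$ and the result is $s$. If $t>us/2$, then $s\ominus t=s-us$ and $d=us$, so the result is $s+2us$. Both outcomes agree with (3). ∎

**Lemma A.2.** If $a\in\mathbb F$, $y\in\mathbb D$, and $a$ fits $a+y$, then
$$\mathrm R(a+y)=\mathrm{RN}\bigl(a+\mathrm R^*(y)\bigr),\qquad \mathrm R^*(a+y)=\mathrm{RN}^*\bigl(a+\mathrm R^*(y)\bigr).$$

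*Proof.* The case $y=0$ is trivial. By symmetry let $y>0$, and let $[a,a+g]$ be the gap containing $a+y$. Since $0<\mathrm R^*(y)\le g$, all four quantities belong to $\{a,a+g\}$.

Suppose $a$ is even. Put $\lambda=g/2$, except that $\lambda=g/4$ for the second identity in an outer gap. The left side equals $a+g$ exactly when $y>2\theta\lambda=(1+\eta)\lambda$. The right side equals $a+g$ exactly when $\mathrm R^*(y)>\lambda$. These conditions are equivalent by (2).

Suppose $a$ is odd. Then $y\le g/2$ and $\mathrm R^*(y)\le g/2$. In an outer gap, both sides of the second identity therefore equal $a$. In every remaining case, the left side equals $a$ exactly when $y<(1-\theta)g=(1-\eta)g/2$, and the right side equals $a$ exactly when $\mathrm R^*(y)<g/2$. These conditions are again equivalent by (2). ∎

The two lemmas combine into the following statement.

**Chain rule.** Let $y_0,\dots,y_{k-1}$ be floats such that each $y_i$ fits $Y_i=y_i+\dots+y_{k-1}$. Then the recurrence
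$$w_{k-1}=y_{k-1},\qquad w_i=\mathrm{StarAdd}(y_i,w_{i+1})$$
gives $w_i=\mathrm R^*(Y_i)$.

This follows by descending induction. The operand condition of StarAdd holds because either $Y_{i+1}=0$, or $|w_{i+1}|\le g\le|y_i|$, where $g$ is the length of the gap containing $Y_i$.

### A.3 Sweep lemma

**Lemma A.3.**

(a) In a separated list, $v_i\succ\sum_{j>i}v_j$ for every $i$.

(b) Let $c\ne0$ be a float with $c\succ Y$, where $Y$ is interior to a gap $I$ of length $g$. Then $c\in2g\mathbb Z$, and $c+I$ is contained in a gap of length at least $2g$.

*Proof.* (a) It suffices to show that if all entries of a separated list are smaller in magnitude than a power of two $\lambda$, then so is their sum. The first nonzero entry $v$ satisfies $|v|\le\lambda-\mathrm{lsb}(v)$. By induction on the length, the sum of the later entries has magnitude below $\mathrm{lsb}(v)/2$.

(b) Put $q=\mathrm{lsb}(c)$. Since $\pm q/2$ are floats, $I\subset[-q/2,q/2]$. Hence $g\le uq/2$ and $c\in2g\mathbb Z$.

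Every point of $c+I$ has magnitude at least $q/2$. In that region, floats are multiples of $uq$ and gaps have length at least $uq\ge2g$. The interior of $c+I$ contains no multiple of $g$, so it contains no float. ∎

**Lemma A.4.**

(a) If $(v_l,\dots,v_{m-1})$ is separated and $v_m$ is any float, then Sweep$(l,m)$ makes $(v_l,\dots,v_m)$ separated.

(b) If $(v_l,\dots,v_m)$ is already separated, then the gates may be FastTwoSum gates, and the new $v_l$ fits $v_l+\dots+v_m$.

*Proof.* Let $v_i$ denote the values before the sweep. Put $Q_m=v_m$ and $(Q_i,h_{i+1})=\mathrm{TwoSum}(v_i,Q_{i+1})$. The output is $(h_l,\dots,h_m)$, where $h_l=Q_l$.

(a) Suppose $h_{i+1}\neq0$, and let $q$ be the least power of two exceeding $2|h_{i+1}|$. By (T3), $Q_i\in q\mathbb Z$. For $l\le j<i$, (T2) gives
$$2|h_{i+1}|\le2|v_i|<\mathrm{lsb}(v_j),$$
so $v_j\in q\mathbb Z$. The words $h_l,\dots,h_i$ are computed from these values and lie in $q\mathbb Z$ by (T1). Hence $h_j\succ h_{i+1}$ for all $j\le i$.

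(b) Put $X_i=v_i+\dots+v_m$. We show by descending induction that $Q_i$ is a faithful rounding of $X_i$. This is clear if $i=m$ or $v_i=0$.

Otherwise $v_i\succ X_{i+1}$ by Lemma A.3(a). Faithfulness of $Q_{i+1}$ then gives $|Q_{i+1}|\le\mathrm{lsb}(v_i)/2<|v_i|$, so FastTwoSum is valid. If $X_{i+1}\in\mathbb F$, then $Q_i=\mathrm{RN}(X_i)$. If not, Lemma A.3(b) gives a gap that contains $v_i+Q_{i+1}$ and has $X_i$ in its interior. The float $Q_i$ is one of its endpoints.

Finally, $Q_l\succ X_l-Q_l$ by part (a) and Lemma A.3(a). When $Q_l$ is odd, this gives the half-gap condition in the definition of fitting. ∎

### A.4 One insertion step

**Lemma A.5.** Let $c\in\mathbb F$ and $Y\in\mathbb D$ satisfy $c\succ Y$. Put $y=\mathrm R(Y)$, $Y'=Y-y$, and $w=\mathrm R^*(Y')$. Compute
$$(s,t)=\mathrm{FastTwoSum}(c,y),\qquad z=s\oplus\mathrm{StarAdd}(t,w),\qquad c'=(s\ominus z)\oplus t .$$
Then both operand conditions hold, and
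$$z=\mathrm R(c+Y),\qquad c'=c+y-z,\qquad c'\succ Y'.$$
If $Y'=0$, then $(z,c')=(s,t)$.

*Proof.* Either $c=0$ or $|y|\le\mathrm{lsb}(c)/2<|c|$. Thus FastTwoSum is valid and $s+t=c+y$.

If $Y'=0$, then $w=0$, $z=s$, and $c'=t$. Lemma A.2 gives $\mathrm R(s+t)=\mathrm{RN}(s+t)=s$, as required.

If $c=0$, then $s=y$ and $t=0$. Lemma A.2 gives $z=\mathrm{RN}(y+w)=\mathrm R(Y)=y$, and so $c'=0$.

Now let $c\ne0$ and $Y'\ne0$. Let $g$ be the length of the gap containing $Y$. By Lemma A.3(b), $c+y$ and $c+Y$ lie in a common gap $J$ of length $2h\ge2g$. The float $s$ is an endpoint of $J$, and $|t|\le h$.

Put $q=g$ if $y$ is odd, and $q=2g$ if $y$ is even. Then $c$, $y$, and $s$ are multiples of $q$, and hence so is $t$. We claim that
$$|Y'|<(1-\theta)q=(1-\eta)\frac q2,\qquad |w|<\frac q2.\tag{4}$$
For odd $y$, the first inequality is the definition of R. For even $y$, it follows from $|Y'|\le\theta g$ and $\theta<2(1-\theta)$. The second inequality then follows from (2).

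By (4), $t=0$ or $|t|>|w|$. Hence StarAdd returns $r=\mathrm{RN}^*(t+w)$, and $r$ has the sign of $t+Y'$. Since $c+Y=s+t+Y'$, this sign points from $s$ into $J$. Also $\pm t\succ Y'$. It therefore suffices to prove that $z=\mathrm R(c+Y)$ and that $c'$ is computed exactly and equals $\pm t$.

*Case 1: $|t|<h$.* We find a power of two $\lambda\le h$ with
$$|t+Y'|<(1-\eta)\lambda,\qquad |r|<\lambda.\tag{5}$$
If $t=0$, take $\lambda=q/2$ and use (4).

Otherwise let $\lambda$ be the least power of two exceeding $|t|$, and put $\ell=\mathrm{lsb}(t)$. Then $\ell\ge q$ and $|t|\le\lambda-\ell$. Also $\ell\ge u\lambda$, because $t$ is a float. Hence
$$|t+Y'|<\lambda-\theta\ell\le(1-\eta)\lambda,\qquad |t+w|<\lambda-\frac\ell2\le\Bigl(1-\frac u2\Bigr)\lambda,$$
and (3) completes the proof of (5).

By (5), the distance from $c+Y$ to $s$ is less than $(1-\eta)h=(1-\theta)\,2h$. Thus $\mathrm R(c+Y)=s$, whatever the parity of $s$. Since $|r|<h$, also $z=s\oplus r=s$, and so $c'=t$.

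*Case 2: $|t|=h$.* By symmetry let $t=h$. The rounding of $c+y$ was a tie, so $J=[s,s+2h]$ with $s$ even. Using (2) and (3),
$$\begin{aligned}
\mathrm R(c+Y)=s+2h&\iff h+Y'>2\theta h\\
&\iff Y'>\eta h=(1+\eta)\,uh/2\\
&\iff w>uh/2\\
&\iff r>h .
\end{aligned}$$
Since $0<r\le2h$ and $s$ is even, $z=s+2h$ if $r>h$, and $z=s$ otherwise. Hence $z=\mathrm R(c+Y)$. In these two cases $c'$ is computed exactly as $-h$ and $h$, respectively. ∎

### A.5 Completion of the proof

*Insert.* Suppose that $y_0,\dots,y_{k-1}$ are the first $k$ canonical words of $Y$, that they sum to $Y$, and that the initial value $c_0$ of $c$ satisfies $c_0\succ Y$. Put $Y_i=y_i+\dots+y_{k-1}$ and $Y_k=0$. Then $y_i=\mathrm R(Y_i)$, so the chain rule gives $w_i=\mathrm R^*(Y_i)$.

By Lemma A.5 and induction, just before $z_i$ is produced we have
$$c_0+Y-(z_0+\dots+z_{i-1})=c+Y_i,\qquad c\succ Y_i,$$
and $z_i=\mathrm R(c+Y_i)$. The final FastTwoSum is the case $Y'=0$ of that lemma, and it leaves a remainder equal to the float $z_k$. Thus Insert returns the first $k+1$ canonical words of $c_0+Y$, and they sum to $c_0+Y$.

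*Canon.* By Lemma A.4(a), the first loop produces a separated list with sum $S$. By Lemma A.3(a), each call of Insert then satisfies the hypotheses above.

The sweeps cost $3n(n-1)$ flops. Insert costs $3$ flops for $k=1$, and $7(k-2)+13(k-1)+3=20k-24$ flops for $k\ge2$. Summing over $k=1,\dots,n-1$ and adding the sweeps gives $13n^2-37n+31$.

*Lead.* The first loop again produces a separated list. By Lemma A.4, sweep $l$ of the second loop makes $v_l$ fit $v_l+\dots+v_{n-1}$ and leaves this suffix separated. Later sweeps change neither $v_l$ nor this sum. The chain rule gives $w=\mathrm R^*(S-v_0)$, and Lemma A.2 gives $v_0\oplus w=\mathrm R(S)$.

The cost is $(6+3)\,n(n-1)/2+7(n-2)+1$ flops. For the depth, schedule gate $i$ of Sweep$(0,m)$ in layer $2m-i-1$ of the first stage. Schedule gate $i$ of Sweep$(l,n-1)$ in layer $n-1-i+2l$ of the second stage. These schedules respect all dependencies and use $2n-3$ layers each. The remaining part has $O(n)$ operations. ∎

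## Appendix B. Proof of Theorem 2

### B.1 Non-overlap

Let $x\in\mathbb D$, $a=\mathrm R(x)$, and $y=x-a$. Lemma A.2 gives
$$\mathrm{RN}(a+\mathrm R^*(y))=a.\tag{6}$$
Since $\mathrm R(y)$ lies between $0$ and $\mathrm R^*(y)$, also $a\oplus\mathrm R(y)=a$. Applying this to every remainder proves strong non-overlap.

If $S$ is a sum of two floats, write $S=s+t$ using TwoSum. Lemma A.2 gives $\mathrm R(S)=\mathrm{RN}(s+t)$.

### B.2 Rounding laws

Oddness is clear. By Theorem 1(a) with $n=K$, the map $\mathrm R_K$ fixes sums of $K$ floats; the case $K=1$ is trivial.

Put $\mathrm R_0=0$. We prove by induction on $k$ that, for all $x\in\mathbb D$:

1. $\mathrm R^*(\mathrm R_k(x))$ lies between $0$ and $\mathrm R^*(x)$;
2. if $k\ge1$, then $\mathrm R(\mathrm R_k(x))=\mathrm R(x)$.

The cases $k=0$ and $x\in\mathbb F$ are trivial. Otherwise put $a=\mathrm R(x)$, $y=x-a$, and $y'=\mathrm R_{k-1}(y)$, so that $\mathrm R_k(x)=a+y'$. By symmetry let $y>0$, and let $g$ be the length of the gap containing $x$.

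By (6) and the induction hypothesis,
$$0\le\mathrm R^*(y')\le\mathrm R^*(y)\le g/2,$$
and the last inequality is strict if $a$ is odd. Therefore $0\le y'<g$, and $y'<g/2$ if $a$ is odd. So $a$ fits $a+y'$.

Lemma A.2 now gives $\mathrm R(a+y')=a$, which is statement 2. It also shows that $\mathrm R^*(a+y')$ lies between $a$ and $\mathrm R^*(x)$. Since $a$ lies between $0$ and $\mathrm R^*(x)$, statement 1 follows.

For monotonicity, let $x\le x'$. If $\mathrm R(x)=\mathrm R(x')$, subtract this word and use induction on $K$. If $\mathrm R(x)<\mathrm R(x')$, statement 2 and the monotonicity of R give $\mathrm R_K(x)<\mathrm R_K(x')$. A nondecreasing map cannot move a point past one of its fixed points, so no sum of $K$ floats lies strictly between $S$ and $\mathrm R_K(S)$.

Finally, statement 2, applied to successive remainders, shows that a truncated canonical expansion is the canonical expansion of its own value. Since R is nondecreasing, the first word in which two such expansions differ determines their numerical order.

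### B.3 Error bound

For any power of two $\lambda$,
$$|x|\le(1+\eta)\lambda\quad\Longrightarrow\quad|x-\mathrm R(x)|\le\eta\lambda=(1+\eta)\frac{u\lambda}2.\tag{7}$$
Indeed, if $|x|\le\lambda$, the error is at most $\theta u\lambda$. Otherwise $\mathrm R(x)=\pm\lambda$.

The case $S=0$ is trivial, so let $2^e\le|S|<2^{e+1}$. The first remainder has magnitude at most $\theta\cdot2u2^e=(1+\eta)u2^e$. Applying (7) a further $K-1$ times gives
$$|S-\mathrm R_K(S)|\le(1+\eta)\,2^{1-K}u^K2^e .$$
Since $1+\eta=1/(1-u/2)$, part (c) follows.

### B.4 Optimality

Let $(x_i)$ be a finite strongly non-overlapping list with sum $X$. We prove the following claim by induction on its length.

*Claim.* The word $x_0$ is a faithful rounding of $X$. If it is the odd endpoint of a gap of length $g$ containing $X$, then $|X-x_0|<(1-\theta)g$.

The claim implies that $X$ has the sign of $x_0$, and that for every power of two $\lambda$,
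$$|x_0|<\lambda\quad\Longrightarrow\quad|X|<(1-\eta)\lambda.\tag{8}$$
To see (8), suppose first that $|x_0|=(1-u)\lambda$. This float is odd, so
$$|X|<(1-u)\lambda+(1-\theta)u\lambda=(1-\eta)\lambda.$$
If $|x_0|$ is smaller, faithfulness gives $|X|\le(1-u)\lambda<(1-\eta)\lambda$.

The claim is trivial for one word. If $x_1=0$, all later words vanish and $X=x_0$. Otherwise, by induction, $X-x_0$ has the sign of $x_1$. Let $g$ be the length of the gap on that side of $x_0$. From $x_0\oplus x_1=x_0$ we get $|x_1|<g$, and $|x_1|<g/2$ if $x_0$ is odd. Applying (8) to the tail, with $\lambda=g$ or $\lambda=g/2$ respectively, proves the claim.

Now take $X=S$ and suppose $x_0\ne\mathrm R(S)$. By the claim, $x_0$ is the even endpoint of the gap containing $S$, and $\mathrm R(S)$ is the odd one. Hence
$$|S-\mathrm R(S)|<(1-\theta)g<\theta g<|S-x_0|.\qquad∎$$

## Appendix C. Proofs of Theorems 4 and 5

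### C.1 The obstruction for networks

Consider the sets
$$A=\{1,\ u,\ u^2\},\qquad B=\{1+2u,\ -u+u^2\}.$$
They are disjoint, and both have sum $1+u+u^2$. Under ties-to-even,
$$1\oplus u=1\oplus u^2=1,\qquad u\oplus u^2=u,\qquad(1+2u)\oplus(-u+u^2)=1+2u.$$
Suppose the nonzero values on the wires are exactly the elements of $A$, each occurring once. Then every later gate only permutes the values. The same holds for $B$.

*Proof of Theorem 4(c).* For the first input in (1), the nonzero words fed to the network are distinct elements of $A$. For the second, they are distinct elements of $B$. The gates only permute these words, so the two outputs have no nonzero word in common. ∎

*Proof of Theorem 4(a).* The permutations in question clearly form a group $\Gamma$.

Define the **trail** of an input as the path that leaves every gate it enters on the sum wire. A lone nonzero input follows its trail, so all trails end on the leading output. Trails that meet stay together, and a gate merges at most two bundles of trails. The trails therefore define a rooted binary tree whose leaves are the inputs. Among any three inputs, exactly one pair meets first.

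We show that every $\pi\in\Gamma$ preserves first pairs. If it does not, we can label some triple so that $\{i,j\}$ is the first pair of $\{i,j,k\}$, while $\{\pi j,\pi k\}$ is the first pair of $\{\pi i,\pi j,\pi k\}$.

Place the values
$$1+2u,\qquad -u,\qquad u^2$$
on inputs $i,j,k$ in one run, and on inputs $\pi i,\pi j,\pi k$ in a second run. Set all other inputs to zero. The three values follow their trails until two of them meet.

- In the first run, that gate computes TwoSum$(1+2u,-u)=(1,u)$, leaving the set $A$.
- In the second run, it computes TwoSum$(-u,u^2)=(-u+u^2,0)$, leaving the set $B$.

In neither run are two opposite nonzero values ever present together. Hence the trail of a nonzero input carries a nonzero value throughout, and both leading outputs are nonzero. One lies in $A$ and the other in $B$, contradicting $\pi\in\Gamma$.

The leaves below the lowest common ancestor of $i\ne j$ are $i$, $j$, and those $k$ for which $\{i,j\}$ is not the first pair of $\{i,j,k\}$. Thus $\Gamma$ permutes the leaf sets of the nodes and acts by automorphisms of the tree.

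An automorphism of odd order fixes the root and cannot exchange the two children of a fixed node. It is therefore the identity. By Cauchy's theorem, no odd prime divides $|\Gamma|$. ∎

### C.2 Construction of symmetric networks

*Proof of Theorem 4(b).* Split the inputs into blocks whose sizes are the distinct powers of two in the binary expansion of $n$. Regard each block as the leaves of a complete binary tree.

If there are $b$ blocks, the product of the automorphism groups of these trees has order $2^{n-b}$. This is the largest power of two dividing $n!$. By Sylow's theorem, after relabeling the inputs we may assume that $\Gamma$ is contained in this product.

Define a network $N_k$ on $2^k$ wires recursively. The network $N_0$ has no gates. The network $N_k$ applies $N_{k-1}$ to each half, and then applies one TwoSum to each pair of corresponding wires of the two halves. Since TwoSum$(a,b)=$ TwoSum$(b,a)$, induction shows that the entire output of $N_k$ is invariant under the automorphisms of its tree.

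Apply these networks to the blocks, using at most $\frac n2\log_2n$ gates. Then apply the two sweep stages of Lead. All outputs remain $\Gamma$-invariant, and no word is discarded. By Lemma A.4 the leading output is faithful, so the result is a summation network. ∎

### C.3 Lower bounds

*Proof of Theorem 5(a).* Put $\delta=2^{-L-1}u^2$, and run the program on $(1,u,\sigma\delta,0,\dots,0)$ for $\sigma\in\{0,1,-1\}$. For $\sigma=0$, every value is a multiple of $u$.

We claim that each value available after $j$ operations is of one of two kinds:

- it is nonzero and the same in all three runs; or
- it is zero for $\sigma=0$ and has magnitude at most $2^j\delta$ for $\sigma=\pm1$.

The induction step is immediate for two operands of the same kind. In the mixed case, the small operand has magnitude at most $u^2/4$, whereas the gaps adjacent to the other operand have length at least $u^2$. The small operand is therefore absorbed.

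If the output is of the second kind, its error exceeds $1/2>u+\delta$. Otherwise it is the same float for the two sums $1+u\pm\delta$. That float is at most $1$ or at least $1+2u$, so one of the errors is at least $u+\delta$. Both sums have ulp $2u$, which gives the bound. ∎

*Proof of Theorem 5(b).* Put $g_j=2u^{j+1}$ and $x_0=1$. We choose floats $x_1,\dots,x_{n-1}$ so that the sums $X_j=x_0+\dots+x_j$ satisfy
$$f(X_j)=1\ne f(X_j+g_j).$$
This holds for $j=0$. For the next step, the numbers $ig_j$ with $0\le i\le2^p$ are floats, and $2^pg_j=g_{j-1}$. Hence some $i<2^p$ satisfies
$$f(X_{j-1}+ig_j)=1\ne f(X_{j-1}+(i+1)g_j).$$
Take $x_j=ig_j$.

Replacing $x_{n-1}$ by the float $x_{n-1}+g_{n-1}$ now changes one input by $2u^n$ and changes the output by at least $u$.

Consider an operation whose operands each change by at most $\varepsilon$ between these two runs. If neither changes, its result is unchanged. Suppose one changes from $a$ to $a'\ne a$. Distinct floats satisfy $|a-a'|\ge u\max(|a|,|a'|)$, so $|a|,|a'|\le\varepsilon/u$. By (T2), the rounding error in each run is at most $\varepsilon/u$. The result therefore changes by at most
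$$2\varepsilon+2\varepsilon/u\le4\varepsilon/u.$$

A program of depth $d$ must thus satisfy $(4/u)^d\cdot2u^n\ge u$, that is,
$$d\,(p+2)\ge(n-1)p-1.$$
Letting $p\to\infty$ gives $d\ge n-1$. ∎

## References

1. T. Kouya, Performance evaluation of branch-free fused multiply-add algorithms for multicomponent multiple-precision floating-point arithmetic, arXiv:2607.11391, 2026.
2. D. K. Zhang and A. Aiken, Automatic verification of floating-point accumulation networks, CAV 2025; arXiv:2505.18791.
3. D. K. Zhang and A. Aiken, High-performance branch-free algorithms for extended-precision floating-point arithmetic, SC 2025.
4. P. Kornerup, V. Lefèvre, N. Louvet, and J.-M. Muller, On the computation of correctly rounded sums, *IEEE Trans. Comput.* 61(3), 2012.
5. D. E. Knuth, *The Art of Computer Programming*, Vol. 2, Section 4.2.2.
6. T. J. Dekker, A floating-point technique for extending the available precision, *Numer. Math.* 18, 1971.
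7. J. R. Shewchuk, Adaptive precision floating-point arithmetic and fast robust geometric predicates, *Discrete Comput. Geom.* 18, 1997.
8. S. Boldo and G. Melquiond, Emulation of a FMA and correctly rounded sums: proved algorithms using rounding to odd, *IEEE Trans. Comput.* 57(4), 2008.
9. S. Graillat and J.-M. Muller, Emulation of the FMA and the correctly-rounded sum of three numbers in rounding-to-nearest floating-point arithmetic, *Numer. Math.*, 2025.
10. S. Graillat, J.-M. Muller, and T. Ogita, Computing $ab+cd$ and other expressions with correct rounding in binary floating-point arithmetic, arXiv:2611.30415, 2026.
11. T. Ogita, S. M. Rump, and S. Oishi, Accurate sum and dot product, *SIAM J. Sci. Comput.* 26(6), 2005.
12. D. M. Priest, Algorithms for arbitrary precision floating point arithmetic, ARITH-10, 1991.
13. Y. Yang, A note on the renormalization of floating-point expansions, arXiv:2611.35409, 2026.
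14. T. Kouya, A branch-free general renormalization scheme for pair arithmetic and its performance evaluation, arXiv:2609.35844, 2026.
15. J. Demmel and H. D. Nguyen, Parallel reproducible summation, *IEEE Trans. Comput.* 64(7), 2015.
16. R. M. Neal, Fast exact summation using small and large superaccumulators, arXiv:1505.05571, 2015.
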